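# Deciding Correctness of Bounded-Visit Programs with Narrow Tests on Height-Balanced Search Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proofs that a pointer program preserves the AVL or red-black property normally rest on loop invariants, supplied by a user or sought by an incomplete analysis. We give a decision procedure that needs none. Our programs copy and compare keys and perform affine integer arithmetic. They are subject to two bounds: an execution passes through each node of the input tree at most $n$ times, and it compares only integers that differ by at most $c$. We prove that it is decidable whether a program respects given bounds and is totally correct. Contracts can express memory safety, sortedness, key content, balance, and the accuracy of stored heights and sizes. Preconditions are ET0L tree grammars, which describe AVL, red-black and B-trees. The problem becomes undecidable if either bound is dropped. It is also undecidable for weight-balanced inputs, even without arithmetic: for every rational balance ratio above 2, these trees have an undecidable monadic second-order theory.

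## 1 Introduction

Balanced search trees are a standard challenge for automated verification. Their operations contain loops, rewire pointers, compare keys and compute with heights. Their invariants relate the lengths of different paths, so finite tree automata cannot express them. Existing methods for balance ask for loop invariants [13] or give up completeness [3]. Existing decision procedures for unannotated heap programs do not treat balance [1, 9, 19].

Faella and Parlato [11] encode an execution as a *knitted-tree*: the input tree, threaded by a *lace* that follows the execution from node to node. When the lace passes through each node a bounded number of times, they reduce memory safety to the satisfiability of constrained Horn clauses (CHCs). They allow preconditions such as "the input is a red-black tree" and sketch an extension to postconditions. Their procedure may fail to return even for fixed bounds, because CHC satisfiability is undecidable. This leaves the question of whether balanced-tree code of this kind can be verified by an algorithm that always terminates.

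This paper gives such an algorithm for programs with ordered keys, affine integer arithmetic and **narrow tests**. A test is narrow if the two integers compared differ by at most a constant. The integers themselves are unbounded. Rebalancing code has this form, since it computes with arbitrarily large heights but compares only those of nearby subtrees.

**Main result (Theorem 3.4).** *Given a program, a contract and bounds $n,c$, one can decide whether every execution on every admissible input passes through each node at most $n$ times, compares only integers at distance at most $c$, terminates without error, and satisfies the postcondition.*

Preconditions are ET0L tree grammars. Postconditions combine a sentence of monadic second-order logic (MSO) with an automaton that checks numerical properties by narrow tests. The algorithm checks the two bounds itself. If a program respects some bounds, its correctness can be decided without knowing them (Corollary 7.1).

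The proof rests on a **summary** of each subtree. A summary is an integer vector of fixed dimension that describes the behavior of the program on that subtree in every context. The dimension is fixed because every narrow test with an undetermined outcome removes a degree of freedom from the integers that enter the subtree. Summaries are **compositional**: once the top part of a tree is fixed, correctness is a polynomial equation in the summaries of the subtrees below it.

The algorithm tests the program on deeper and deeper trees. It stops when the equations of the current top parts follow from those of the shallower ones. These equations involve more and more subtrees, so Hilbert's basis theorem does not guarantee termination. However, balance constrains only the *levels* of subtrees, and subtrees of one level can be exchanged. This symmetry lets us apply Cohen's equivariant basis theorem.

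We also show where decidability ends. One unrestricted integer test makes memory safety undecidable on AVL trees. So does dropping the bound on the lace, even for programs that run in logarithmic time. The kind of balance matters as well: on **weight-balanced** trees, memory safety is undecidable for a single traversal without arithmetic.

Our results concern decidability. We give neither a complexity bound nor an implementation.

*Organization of the paper.* §2 fixes notation and states the two published results behind the algorithm. §3 defines programs, contracts and the verification problem. §4 introduces summaries, and §5 proves their compositionality. §6 gives the algorithm for MSO postconditions, and §7 adds balance. §8 proves the undecidability results. §9 discusses related work, and §10 concludes.

## 2 Preliminaries

This section presents our preconditions in §2.1, our numerical postconditions in §2.2, and two tools in §2.3. We write $[k]$ for $\{1,\dots,k\}$. Affine forms have integer coefficients.

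### 2.1 Trees and Table Grammars

**Trees.** Let $\Sigma$ be a finite ranked alphabet whose only nullary symbol is $\mathsf{nil}$, and let $r$ be its largest arity. A *tree* is a term over $\Sigma$. Its nodes, including the $\mathsf{nil}$ leaves, are *positions*. An input tree has one more position above its root, labeled by a special unary symbol $\mathsf{top}$.

*Definition 2.1.* A **table grammar** $G$, or ET0L tree grammar (cf. [23]), has finitely many nonterminals, a start nonterminal $S$, and finitely many *tables*. A table is a finite set of rules $A\to s$, where $s$ is a term over $\Sigma$ whose leaves may be nonterminals. A derivation step selects one table and rewrites every nonterminal occurrence by some rule of that table.

A **cap of depth $D$** is a term derived from $\mathsf{top}(S)$ in $D$ steps. Its nonterminal occurrences are its *holes*. A cap without holes is *closed*, and $L(G)$ is the set of closed caps. □

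We write $\Gamma[t_1,\dots,t_k]$ for the cap $\Gamma$ with its holes filled by $t_1,\dots,t_k$. Different occurrences choose their rules independently, which gives the following property.

**Exchange property.** Let $v$ be a sequence of tables, and let $\Gamma$ have holes $A_1,\dots,A_k$. The closed caps derived from $\Gamma$ by $v$ are exactly the terms $\Gamma[t_1,\dots,t_k]$ in which each $t_i$ is a tree derived from $A_i$ by $v$.

*Example 2.2.* AVL trees are generated from $A$ by the table $\{A\to\mathsf{nil}\}$ and the table

$$\{A\to \mathsf{even}(A,A),\quad A\to\mathsf{left}(A,A'),\quad A\to\mathsf{right}(A',A),\quad A'\to A\}.$$

For red-black trees, the second table instead consists of the rules $A\to\mathsf{black}(X,Y)$ with $X,Y\in\{A,\mathsf{red}(A,A)\}$. B-trees of a fixed order are similar. A grammar with one table is an ordinary regular tree grammar, so unbalanced trees are covered too. □

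### 2.2 Narrow Automata

We use a restricted form of the symbolic data-tree automata of [10]. It reads trees whose non-$\mathsf{nil}$ nodes have $r$ children and carry Boolean and integer fields.

*Definition 2.3.* A **narrow automaton** $\mathcal A$ with bound $c_{\mathcal A}$ works bottom-up. A state consists of a *mode* from a finite set and an integer vector of fixed length. The state at $\mathsf{nil}$ is given. At any other node, the automaton proceeds as follows.

1. The children's modes and the node's Boolean fields select a list of affine forms in the children's vectors and the node's integer fields.
2. If one of these forms has absolute value above $c_{\mathcal A}$, the tree is rejected.
3. Otherwise, the modes, the Boolean fields and the values of the forms select either rejection, or a new mode and an affine map that computes the new vector from the same arguments.

The tree is accepted if its root receives one of the designated final modes. □

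For example, an automaton for AVL trees computes the true height. It uses the form $h_1-h_2$ to check balance and to select the larger height. The forms $\mathit{height}-h_1$ and $\mathit{size}-s_1-s_2$ let it check stored heights and sizes. Black heights and the leaf depths of B-trees are handled in the same way.

### 2.3 Two Tools

The *$q$-type* of a finite relational structure with constants is the set of MSO sentences of quantifier rank at most $q$ that it satisfies.

**Fact 2.4 (Composition [7, 17]).** *For each finite vocabulary and each $q$, the $q$-types can be represented by elements of a computable finite set. The type of a given structure is computable, and the truth of a sentence of rank at most $q$ is computable from the type. If a structure is a union of pieces that overlap only in elements named by constants, its type is computable from the types of the pieces and the list of constants that coincide.*

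**Fact 2.5 (Cohen [5]; in this form, [15, Theorem 1.1]).** *Fix $m$, and let $\mathbf z_1,\mathbf z_2,\dots$ be disjoint $m$-tuples of indeterminates. In $\mathbb Q[\mathbf z_1,\mathbf z_2,\dots]$, every ascending chain of ideals that are invariant under permutations of the tuples is eventually constant.*

## 3 Programs and the Bounded Correctness Problem

This section defines the programming language, its contracts, and the two bounds.

**Syntax.** A program has finitely many variables, and a heap cell has finitely many fields. Each is a Boolean, a pointer, a key or an integer. The pointer fields include $r$ *child fields*. A program is a finite list of instructions of the following kinds, where $\ell$ is an affine form in the integer variables:

- assignments $v:=v'$, $p:=\mathbf{nil}$ and $x:=\ell$, Boolean assignments, and the nondeterministic choice $b:=*$;
- jumps conditioned on $b$, on $p=p'$, on $p=\mathbf{nil}$, on a *key comparison* $k<k'$, or on an integer *test* $\ell\ge0$;
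- the *accesses* $v:=p{\to}f$, $p{\to}f:=v$ and $\mathbf{free}\ p$;
- $\mathbf{new}\ p$ and $\mathbf{exit}$.

Variables and fields default to *false*, $\mathbf{nil}$, *undefined* and $0$. It is an *error* to access $\mathbf{nil}$ or a freed cell, or to compare an undefined key. Freed cells are not reused. Recursion is implemented by allocating stack frames as cells.

**Semantics.** A *layout* assigns to each symbol $a\in\Sigma$ of arity $k\ge1$ values for the Boolean fields and a polynomial map $F_a:(\mathbb Z^e)^k\to\mathbb Z^e$ with integer coefficients. Here $e$ is the number of integer fields. The layout also fixes $\mathrm{att}(\mathsf{nil})\in\mathbb Z^e$. We put

$$\mathrm{att}(a(t_1,\dots,t_k))=F_a(\mathrm{att}(t_1),\dots,\mathrm{att}(t_k)).$$

Sizes can be defined in this way, and so can heights in Example 2.2.

For $T\in L(G)$, the initial heap has one cell for each position labeled neither $\mathsf{nil}$ nor $\mathsf{top}$. The cell of a subtree $t=a(t_1,\dots,t_k)$ points to its children, holds $k-1$ keys, and has integer fields $\mathrm{att}(t)$. The variable $\mathit{root}$ points to the root cell, if there is one. Some key variables are *parameters*. Parent pointers, when needed, can be installed by a preliminary traversal.

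We treat each input key and each parameter as a distinct *key object*. A *valuation* assigns rational numbers to the key objects so that the keys of the tree strictly increase in in-order. An **execution** is a maximal computation that starts from some $T\in L(G)$ and some valuation.

**Contracts.** The *final structure* of a finite computation has as elements the positions of $T$, all cells ever allocated, and the key objects. Its relations describe:

- the sorts of the elements, and the parameters;
- the labeled tree $T$, with the initial cell and keys of each position;
- the final values of all non-integer fields and variables, and the set of freed cells.

Boolean variables are recorded as marks on the final position of the head, which is defined below. We say that *the output is a tree* if every cell reachable from $\mathit{root}$ through child fields is unfreed and is reached by exactly one path.

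A **contract** consists of a table grammar $G$ with a layout, an MSO sentence $\varphi$, and a narrow automaton $\mathcal A$. The sentence speaks about the final structure and may use the preorder $\preceq$ that the valuation induces on key objects. An execution **fulfills** the contract if it reaches $\mathbf{exit}$, satisfies $\varphi$, and outputs a tree accepted by $\mathcal A$.

For deletion, for instance, $\varphi$ can say that the output is sorted, that its keys are exactly the input keys different from the parameter, and that no cell is leaked.

**The lace.** Every cell has a *home* among the positions of $T$, and a *head* moves over these positions. The head starts at $\mathsf{top}$. An input cell is at home at its own position, and the home of a new cell is the current position of the head. Before a cell is accessed, the head walks to its home along the shortest path, one edge at a time.

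A *step* is one such move or one instruction. It is *charged* to the position of the head at the start of the step.

*Definition 3.1.* An execution is **$n$-knitted** if no position is charged more than $n$ steps. It is **$c$-narrow** if $|\ell|\le c$ whenever it performs a test $\ell\ge0$. A program is **bounded** on a precondition if there are $n$ and $c$ such that all its executions are $n$-knitted and $c$-narrow. □

The first condition is a semantic counterpart of the absence of overflow in the knitted-trees of [11]. We do not use their encoding. Note that an $n$-knitted execution is finite.

*Example 3.2.* The usual insertion and deletion procedures for AVL and red-black trees are bounded. They descend one branch and climb back. Apart from a bounded number of instructions, they do a bounded amount of work per level, on cells whose homes are near that level of the branch. Rotations preserve this, since the new root of a subtree comes from a bounded distance below the old one. An instruction and its moves charge each position at most once, so the total charge per position is bounded. If heights are stored, the tests compare the heights of nearby subtrees, which differ by a bounded amount. □

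**Problem 3.3 (Bounded Correctness).** *Given a program $P$, a contract, and $n,c\in\mathbb N$, is every execution of $P$ both $n$-knitted and $c$-narrow, and does it fulfill the contract?*

**Theorem 3.4.** *The bounded correctness problem is decidable. On a negative instance, the algorithm returns an input and a finite computation that exceeds a bound or violates the contract.*

The proof occupies §4–§7.

## 4 Summaries: A Fixed-Dimensional Representation of Subtrees

This section describes the behavior of a program on a subtree by a vector whose length does not depend on the subtree. Fix $P$, $G$ with its layout, $\varphi$, $n$ and $c$. The automaton $\mathcal A$ is set aside until §7. Let $d$ be the number of integer variables, and $V$ the number of pointer and key variables.

### 4.1 Decorated trees

We first eliminate valuations and nondeterminism. A *decorated* tree or cap carries $n$ bits at every position other than a hole.

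The **run** on a decorated closed cap is the following deterministic computation. If the $j$-th step charged to a position is a choice or a key comparison, its result is the $j$-th bit of that position. The run stops with one of four statuses:

- **O**, just before a step that would be the $(n+1)$-th charged to its position;
- **W**, just before a test with $|\ell|>c$, unless **O** applies;
- **E**, at an error;
- **C**, at $\mathbf{exit}$.

We add the status to the final structure, as a mark on the position of the head. We also add the *log*: two binary relations that list the pairs of key objects compared with result *true* and with result *false*. Let $\psi$ be the following statement:

> For every valuation that agrees with the log, the status is **C**, the sentence $\varphi$ holds, and the output is a tree.

This is an MSO sentence that does not use $\preceq$. Indeed, a valuation matters only through the preorder it induces. On the keys of the tree, this preorder is the in-order, which is MSO-definable. The rest of it is specified by two set variables per parameter, holding the key objects weakly below and weakly above that parameter. We quantify over these sets and require that the resulting relation be a total preorder. Every such preorder is induced by a valuation.

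Let $q$ be the quantifier rank of $\psi$. A decorated closed cap is **good** if its run satisfies $\psi$. A *cut* of a run is a prefix that ends just before some test and is given status **W**.

**Lemma 4.1.**

*(a) All decorated closed caps are good if and only if every execution is $n$-knitted and $c$-narrow, reaches $\mathbf{exit}$, satisfies $\varphi$, and outputs a tree.*

*(b) If a cut of a run satisfies $\psi$, then so does the run.*

*Proof.* (a) Given an execution, choose the bits to record its choices and comparisons up to the first violation of a bound. The run then follows the execution, and the valuation agrees with the log. Conversely, a run whose log agrees with a valuation follows an execution under that valuation. In both directions, the run has status **C** exactly when the execution respects the bounds and reaches $\mathbf{exit}$.

(b) A cut does not have status **C**, so no valuation agrees with its log. The log of the whole run contains that log. Hence the run satisfies $\psi$ vacuously. □

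### 4.2 Ports

Consider a run and a subtree $t$ below $\mathsf{top}$. An *object* is a cell or a key object. The cells with home in $t$ and the input keys of $t$ are *native* to $t$. All other objects are *foreign*. A *session* is a maximal period that the head spends in $t$.

We maintain a repetition-free list of objects, the **ports** of $t$. Initially it contains the root cell of $t$, if $t\ne\mathsf{nil}$. Whenever the head enters or leaves $t$, we append all unlisted objects held by variables, following a fixed order of the variables.

Each entry is a move charged to the parent of the root of $t$. There are therefore at most $n$ sessions and at most $K=1+2nV$ ports.

**Lemma 4.2.** *The following hold throughout the run.*

1. *A native object is a port if it is stored in a foreign cell, or in a variable while the head is outside $t$.*
2. *A foreign object is a port if it is stored in a native cell, or in a variable while the head is inside $t$.*

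*In particular, objects appended on entry are foreign, and objects appended on exit are native.*

*Proof.* Both statements hold initially. An instruction executed outside $t$ moves objects only among variables and foreign cells, and it creates only foreign cells. An instruction executed inside $t$ does the same with native cells. When the head crosses the boundary, every object in a variable becomes a port. □

The **message** of a crossing consists of the program counter, the values of the Boolean variables, and the port number held by each pointer or key variable (or $\mathbf{nil}$, or *undefined*). Let $\mu$ be the number of possible messages with port numbers at most $K$.

### 4.3 The dialogue tree

Let $t$ be any decorated tree over $\Sigma$. We execute $P$ on $t$ symbolically, against an unknown context. The result is the **dialogue tree** of $t$.

At the start of session $j\in[n]$, the integer variables hold a fresh $d$-tuple $\mathbf y_j$ of indeterminates. Every integer inside $t$ is then an affine form in the tuples introduced so far. We maintain a list of affine equations, initially empty. Its solution space $U\subseteq\mathbb Q^{nd}$ is always nonempty.

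**Between sessions.** Initially, and after each exit, the dialogue branches. One branch ends, meaning that there is no further entry. If fewer than $n$ sessions have occurred, there is also a branch for every well-formed entry message. In such a message, each port number either refers to a listed object of the right sort or extends the list consecutively by a fresh foreign object. The session starts with the head at the root of $t$.

**Within a session.** Every step other than an integer test is determined:

- Pointer equality is known, because different ports are different objects.
- Choices and key comparisons read the bits of $t$.
- A pending access to a foreign cell moves the head upward until it leaves $t$. This produces an exit message and $d$ affine *exit forms*, the values of the integer variables.

A status **O**, **E** or **C** ends the branch.

**At a test $\ell\ge0$.** Substitute the symbolic values of the variables into $\ell$.

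- If $\ell$ is constant on $U$, there is no branching. The branch ends with **W** if the constant has absolute value above $c$. Otherwise it continues according to the sign of the constant.
- If $\ell$ is not constant on $U$, the dialogue branches. For each integer $i\in[-c,c]$, one branch adds the equation $\ell=i$ and continues according to the sign of $i$. One more branch ends with **W** and adds no condition.

**Lemma 4.3.** *Every dialogue tree is finite and has at most $N=(\mu+1)^n(2c+2)^{nd}$ leaves. Each branch collects at most $nd$ equations.*

*Proof.* Branches are finite because charges are bounded. A branch has at most $n$ branchings between sessions, each of degree at most $\mu+1$. A branching test requires $\dim U\ge1$, and each of its continuing branches lowers $\dim U$ by one. So a branch has at most $nd$ branching tests, each of degree $2c+2$. □

### 4.4 The summary

Each leaf of the dialogue tree determines a **piece** of a final structure. Its elements are the positions of $t$, the native objects, and the foreign ports. It contains the facts about the positions of $t$, the facts about the native cells and their fields, and the log entries made inside $t$. If the branch ends with a status, the piece also contains that status and the final values of the variables. Constants name the root position of $t$ and the ports.

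The **record** of a leaf consists of:

1. its *transcript*, which is the sequence of its messages followed by its status, if any;
2. the $q$-type of its piece;
3. the coefficients of its equations and of its exit forms.

List the records of $t$ in any fixed order, repeating one of them to reach length $N$. Pad missing equations and forms with zeros.

*Definition 4.4.* For a nonterminal $A$ and a decorated tree $t$, the **summary** $\sigma(A,t)\in\mathbb Z^m$ has two parts.

- Its first coordinate, the *tag*, encodes $A$, whether $t=\mathsf{nil}$, and items 1 and 2 of the $N$ records.
- The other coordinates hold $\mathrm{att}(t)$ and item 3 of the $N$ records. □

The dimension $m$ is computable and independent of $t$. All tags lie in a computable finite set of integers.

## 5 Compositionality of Summaries

We now show that, under a fixed cap, goodness is an algebraic condition on summaries.

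**Lemma 5.1 (Compositionality).** *From a decorated cap $\Gamma$ with holes $A_1,\dots,A_k$, one can compute a polynomial $p_\Gamma\in\mathbb Q[\mathbf z_1,\dots,\mathbf z_k]$ with the following property. For all nonterminals $B_i$ and all decorated trees $t_i$,*

$$p_\Gamma\big(\sigma(B_1,t_1),\dots,\sigma(B_k,t_k)\big)=0$$

*if and only if $B_i\ne A_i$ for some $i$, or $\Gamma[t_1,\dots,t_k]$ is good.*

*Proof.* Fix tags $\bar f=(f_1,\dots,f_k)$ whose nonterminals are $A_1,\dots,A_k$. We treat the other coordinates of the summaries as indeterminates.

*Scenarios.* A *scenario* selects one of the $N$ records for each hole. For each non-hole position of $\Gamma$ and each $j\in[n]$, it also selects an integer in $[-c,c]$ or the symbol *stop*. There are finitely many scenarios.

We *replay* a scenario by executing $P$ on $\Gamma$, with polynomials in $\mathbf z_1,\dots,\mathbf z_k$ as integer values. The initial integer fields are such polynomials, because the maps $F_a$ are polynomial. The tags tell which holes have a root cell. The replay maintains the port list of every hole and follows two special rules.

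- Suppose the $j$-th step charged to a position of $\Gamma$ is a test of $\ell$. If the selected value is an integer $i$, the replay emits the equation $\ell=i$ and continues according to the sign of $i$. If it is *stop*, the replay ends with **W**.
- Suppose the head enters a hole for the $j$-th time. The current message must be the next one in the selected transcript. The replay binds the tuple $\mathbf y_j$ of this hole to the current values of the integer variables. If the transcript now gives a status, the replay ends. Otherwise it resumes at the parent of the hole, using the exit message and the exit forms evaluated at the bound tuples. New ports are fresh objects native to that hole.

The replay is finite, since charges in $\Gamma$ are bounded. Call the scenario *coherent* if the replay is well defined and uses up every selected transcript.

The *equations* of a coherent scenario are those emitted in $\Gamma$ and those of the selected records. In the latter, each $\mathbf y_j$ is replaced by its binding, or by $0$ if it is unused. All of them are polynomial equations in $\mathbf z_1,\dots,\mathbf z_k$.

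The replay also builds a piece for $\Gamma$. Its elements are the positions of $\Gamma$, including the holes, the objects native to no hole, and all ports. It holds the remaining facts of the final structure, and we name all its elements by constants. The $k+1$ pieces overlap only in ports and in the root positions of the holes. By Fact 2.4, we can compute whether their union satisfies $\psi$. If it does, call the coherent scenario *accepting*. Both coherence and acceptance depend only on $\Gamma$, $\bar f$ and the scenario.

Now let $t_1,\dots,t_k$ be decorated trees whose summaries have tags $\bar f$. Let $\pi$ be the run on $\Gamma[t_1,\dots,t_k]$, and evaluate all equations at these summaries.

*Claim 1. Some coherent scenario has true equations and yields the final structure of $\pi$.*

Follow $\pi$. At each test in $\Gamma$, select the actual value, or *stop* if it lies outside $[-c,c]$. In the dialogue tree of $t_i$, follow the actual entry messages and treat the branching tests in the same way. By Lemma 4.2, all objects exchanged with $t_i$ pass through its port list, so the dialogue and the replay handle pointers and keys as $\pi$ does.

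By induction on the number of steps, every symbolic integer evaluates to its actual value, and all equations collected so far are true. The actual entry values of $t_i$ therefore lie in the current space $U$. Hence a test that is constant on $U$ receives its actual value, and the induction continues. When $\pi$ ends, take the branch "no further entry" in each dialogue that has not ended. The leaves reached give the required scenario.

*Claim 2. A coherent scenario with true equations yields the final structure of $\pi$ or of a cut of $\pi$.*

Interleave the replay with the selected dialogue branches. Coherence makes the messages match. We show by induction that the interleaving agrees with $\pi$, including the values of all integers. Only tests need an argument.

At a test that adds an equation $\ell=i$, that equation is true. So $\pi$ sees the value $i$ and takes the same jump. At a test that is constant on $U$, the bound tuples lie in $U$, since the equations of the record are true. So $\pi$ sees that constant. Thus the two computations agree until the interleaving stops. If it stops with **C**, **E** or **O**, then so does $\pi$. If it stops with **W**, it is a cut of $\pi$.

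By the two claims and Lemma 4.1(b), $\Gamma[t_1,\dots,t_k]$ is good exactly when some accepting scenario has true equations. Writing each equation as $g=0$, this means that the polynomial

$$p_{\Gamma,\bar f}=\prod_{s\ \text{accepting}}\ \ \sum_{(g=0)\ \text{in}\ s}g^2$$

vanishes at the summaries.

Finally, let $\lambda_f$ be the Lagrange polynomial that equals $1$ at the tag $f$ and $0$ at every other tag. Let $z_{i,1}$ be the tag coordinate of $\mathbf z_i$, and put

$$p_\Gamma=\sum_{\bar f}\ p_{\Gamma,\bar f}\prod_{i\in[k]}\lambda_{f_i}(z_{i,1}),$$

where $\bar f$ ranges over the tuples of tags with nonterminals $A_1,\dots,A_k$. If some $B_i\neq A_i$, every term vanishes. Otherwise only the term of the actual tags remains. □

The condition $|\ell|>c$ is not algebraic, and the proof never expresses it. A scenario may stop at *any* test. This is harmless because stopping counts as a failure whenever the log is consistent.

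## 6 Reasoning about Summaries through Polynomial Ideals

This section decides whether all decorated closed caps are good.

For $D\ge0$ and $k\ge1$, let $J_{D,k}$ be the ideal of $\mathbb Q[\mathbf z_1,\dots,\mathbf z_k]$ generated by the polynomials

$$p_{\Gamma'}(\mathbf z_{j_1},\dots,\mathbf z_{j_l}).$$

Here $\Gamma'$ is a decorated cap of depth at most $D$ with $l\ge0$ holes, and the indices $j_1,\dots,j_l\in[k]$ need not be distinct. These generators form a computable finite set, so membership in $J_{D,k}$ is decidable by Gröbner bases.

**The algorithm.** For $D=0,1,2,\dots$ do the following.

1. Run $P$ on every decorated closed cap of depth $D+1$. If one of them is not good, return it.
2. If $p_\Gamma\in J_{D,k}$ for every decorated cap $\Gamma$ of depth $D+1$ with $k\ge1$ holes, return *yes*.

**Theorem 6.1.** *The algorithm terminates. It returns yes if and only if every decorated closed cap is good.*

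*Proof. Termination.* Define the ideal $I_D$ of $\mathbb Q[\mathbf z_1,\mathbf z_2,\dots]$ like $J_{D,k}$, but with arbitrary positive indices. These ideals form an ascending chain and are invariant under permutations of the tuples. By Fact 2.5, $I_D=I_{D+1}$ for some $D$.

Let $\Gamma$ have depth $D+1$ and $k\ge1$ holes. Then $p_\Gamma(\mathbf z_1,\dots,\mathbf z_k)\in I_D$. The ring homomorphism $\mathbf z_j\mapsto\mathbf z_{\min(j,k)}$ fixes this polynomial and sends each generator of $I_D$ to a generator of $J_{D,k}$. Hence $p_\Gamma\in J_{D,k}$, and the algorithm stops by round $D$.

*Correctness.* A cap returned in step 1 is not good. Suppose instead that the algorithm returns *yes* in round $D$. We show by induction on $h$ that every decorated closed cap $T$ of depth $h$ is good.

No closed cap has depth $0$, and the depths from $1$ to $D+1$ have been checked. Let $h>D+1$. By the exchange property, $T=\Gamma[t_1,\dots,t_k]$, where $\Gamma$ has depth $D+1$ and holes $A_1,\dots,A_k$. Moreover, each $t_i$ is derived from $A_i$ by one common sequence $v$ of $h-D-1$ tables. If $k=0$, then $T=\Gamma$ has been checked.

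Otherwise, evaluate at $\mathbf z_i=\sigma(A_i,t_i)$, and consider a generator $p_{\Gamma'}(\mathbf z_{j_1},\dots,\mathbf z_{j_l})$ of $J_{D,k}$. There are two cases.

- The holes of $\Gamma'$ are not $A_{j_1},\dots,A_{j_l}$. Then the generator vanishes by Lemma 5.1.
- The holes of $\Gamma'$ are $A_{j_1},\dots,A_{j_l}$. By the exchange property, $\Gamma'[t_{j_1},\dots,t_{j_l}]$ is a decorated closed cap of depth at most $D+|v|=h-1$. It is good by induction, so the generator again vanishes by Lemma 5.1.

Thus all of $J_{D,k}$ vanishes at this point, including $p_\Gamma$. By Lemma 5.1, $T$ is good. □

*Example 6.2.* The facts used in this induction relate *several* subtrees of one level. To see why this helps, consider a traversal of a perfect binary tree that counts leaves and asserts that siblings have equal counts. Its natural CHC system is

$$R(0,1),\qquad R(h{+}1,x{+}y)\leftarrow R(h,x)\wedge R(h,y),\qquad \bot\leftarrow R(h,x)\wedge R(h,y)\wedge x\ne y.$$

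On $h\ge0$, every solution is the graph of $2^h$. So no solution is definable in linear integer arithmetic, although the program is bounded. In contrast, the statement "any two subtrees of this level have equal counts" is algebraic, and it passes from each level to the next. □

## 7 Verifying Balance

It remains to check the narrow automaton $\mathcal A$. The program may have rearranged the tree, so edges of the output can join distant positions. We show that a traversal of the output is nevertheless knitted.

*Proof of Theorem 3.4.* Run the algorithm of §6. If it returns a cap, we can find a valuation that refutes $\psi$ on its run, since only finitely many preorders need to be tried. This gives the required witness. Otherwise, by Lemma 4.1(a), all executions respect the bounds, reach $\mathbf{exit}$, satisfy $\varphi$ and output a tree.

*The checker.* Obtain $P'$ from $P$ by replacing $\mathbf{exit}$ with a jump to a depth-first traversal of the output that simulates $\mathcal A$. The traversal writes only fresh variables and fields. In each cell it stores the parent, the number of the next child, and the states returned by the children. It dereferences $\mathbf{nil}$ if $\mathcal A$ rejects, and it exits otherwise.

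To evaluate a form $\ell$ of $\mathcal A$, the traversal tests $\ell-i\ge0$ for $i=-c_{\mathcal A},\dots,c_{\mathcal A}+1$. If $\mathcal A$ accepts, all tested values have absolute value at most $2c_{\mathcal A}+1$. Put $c'=\max(c,2c_{\mathcal A}+1)$.

Consecutive accesses of the traversal concern the same cell or the two ends of an output edge. There is also a computable $s$ such that the traversal accesses each cell at most $s$ times and executes at most $s$ non-access instructions in a row.

*Charges.* Fix a position $u$. It is the home of at most $n+1$ cells. The traversal therefore executes at most $(n+1)s(s+1)+s$ instructions at $u$.

Next we count its moves out of $u$. Call the walk before an access a *trip*. A trip leaves $u$ at most once. Apart from the first trip, a trip that leaves $u$ joins the ends of an output edge, and their homes are separated by one of the at most $r+1$ input edges at $u$.

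Fix such an input edge, and let $t$ be the subtree below it. Consider an output edge with one end native to $t$ and the other foreign. By Lemma 4.2, applied to the run of $P$, its target is a port of $t$. Distinct output edges have distinct targets, so there are at most $K$ such edges. Each of them gives at most $2s$ trips. Hence every execution of $P'$ is $n'$-knitted, where

$$n'=n+(n+1)s(s+1)+s+1+2s(r+1)K.$$

*Conclusion.* The automaton accepts all outputs of $P$ if and only if all executions of $P'$ are $n'$-knitted and $c'$-narrow and reach $\mathbf{exit}$. The traversal leaves the output a tree. So Lemma 4.1 and Theorem 6.1, with $\varphi=\mathit{true}$, decide this condition. A negative answer yields an execution of $P$ whose output is rejected. □

**Corollary 7.1.** *There is a procedure that takes a program and a contract, but no bounds, and reports whether all executions fulfill the contract. Its answers are always correct, and it terminates whenever the program is bounded on the precondition.*

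*Proof.* Apply Theorem 3.4 with $n=c=1,2,\dots$, continuing as long as the witness merely exceeds a bound. For a bounded program, such witnesses eventually cease to exist. □

## 8 The Limits of Decidability

This section shows that neither bound can be dropped, and that height balance cannot be replaced by weight balance. A program is *memory safe* if all its executions reach $\mathbf{exit}$.

### 8.1 Dropping a Bound

**Theorem 8.1.** *Under the AVL precondition, memory safety is undecidable for each of the following classes:*

*(a) programs that are $n$-knitted for a given $n$ and perform at most one integer test per execution;*

*(b) programs without integer variables that run in time logarithmic in the input size and access each cell a bounded number of times.*

*Proof.* Take an instance $(u_i,v_i)_i$ of Post's correspondence problem, with nonempty words over $\{1,2\}$. Both programs exit on the empty tree. Otherwise they descend the leftmost branch and choose an index $i$ at each cell. Leftmost branches of AVL trees have all lengths, so all nonempty index sequences arise.

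(a) The program maintains the base-3 values $x$ and $y$ of the two concatenations. Their updates are affine. It also stores $x^2$, $xy$ and $y^2$, whose updates are affine in these five variables. At the end it tests $-x^2+2xy-y^2\ge0$, and it dereferences $\mathbf{nil}$ if the test succeeds.

(b) The program writes the indices into Boolean fields. Two pointers then descend the branch, one spelling the words $u_i$ and the other the words $v_i$. They compare the two concatenations letter by letter. The program dereferences $\mathbf{nil}$ if they finish together without a mismatch.

Each program is memory safe exactly when the instance has no solution. □

### 8.2 Weight-Balanced Trees

The *weight* of a binary tree is its number of $\mathsf{nil}$ leaves. A tree is **$\Delta$-balanced** if the weights of any two siblings differ by a factor of at most $\Delta$. These are the BB[$\alpha$] trees of [22], with $\alpha=1/(\Delta+1)$.

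**Theorem 8.2.** *Fix a rational $\Delta>2$. It is undecidable whether a regular language of binary trees contains a $\Delta$-balanced tree. Consequently, the MSO theory of $\Delta$-balanced trees is undecidable. So is memory safety on these trees, for programs that make one depth-first traversal and use neither integers nor keys.*

*Proof.* We simulate a two-counter machine. All weights will be close to a geometric sequence, and the position in that sequence will encode the counters.

*Parameters.* Write $\Delta=a/b$ with positive integers $a,b$, and let $\beta=a+b\ge4$. Choose a rational $\varepsilon\in(0,1/3]$ with $2(1+\varepsilon)/(1-\varepsilon)\le\Delta$, and an integer $\omega\ge120/\varepsilon$. Put $\omega_g=\omega\beta^g$.

Say that a tree has *level* $g\ge1$ and *excess* $x$ if its weight is $\omega_g+x$ and $|x|\le120g$. Its weight then lies between $(1-\varepsilon)\omega_g$ and $(1+\varepsilon)\omega_g$.

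Let $M_1=\mathsf{nil}$, and let $M_w$ have subtrees $M_{\lceil w/2\rceil}$ and $M_{\lfloor w/2\rfloor}$. This tree has weight $w$, and its sibling ratios are at most $2$. Turning leaves into holes gives two contexts with $\beta$ holes each:

- $\mathrm{Plain}$ is obtained from $M_\beta$;
- $\mathrm{Tight}$ is obtained from the tree with left subtree $M_a$ and right subtree $M_b$.

Suppose all holes are filled with trees of level $g$. The resulting weight is $\omega_{g+1}$ plus the sum of their excesses. By the choice of $\varepsilon$, every node of the context is balanced, except possibly the root of $\mathrm{Tight}$.

*Encoding the counters.* Following Minsky's prime-exponent coding [20], the levels $h=2^i3^j7^l$ represent the counter values $(i,j)$. A transition $\delta$ multiplies $h$ by a factor $\rho_\delta$:

- by $14$ or $21$ for an increment;
- by $7/2$ or $7/3$ for a decrement;
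- by $7$ for a successful zero test.

Whether the counters enable $\delta$ depends only on $h$ modulo $6$. If they do, $\rho_\delta h$ is an integer and $\rho_\delta h\ge h+3$. Put $p_\delta=6(\rho_\delta-1)\in\{78,120,15,8,36\}$.

*The grammar.* We define a regular tree grammar in which every nonterminal carries a residue modulo $6\beta$. Rules without nonterminals on the right apply to residue $1$. In the other rules, all nonterminals on the right carry one residue, and the left side carries the next. Holes that are not mentioned are filled with $E_0$.

For $-18\le j\le120$, for $1\le p\le120$, and for the initial state $s_0$, the rules are

$$E_j\to M_{\omega_1+j}\mid\mathrm{Plain}(E_j),\qquad H_p\to M_{\omega_1+p}\mid\mathrm{Plain}(H_p,E_p),\qquad Q_{s_0}\to M_{\omega_1}.$$

For each transition $\delta$ from state $s$ to state $s'$, we add

$$\begin{aligned}
X_\delta&\to\mathrm{Plain}(Q_s,H_{p_\delta},E_{-18})&&\text{if the residue of $Q_s$ enables $\delta$},\\
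X_\delta&\to\mathrm{Plain}(X_\delta,E_{-6}),\\
Y_\delta&\to\mathrm{Tight}(X_\delta,E_0,\dots,E_0),\\
Q_{s'}&\to\mathrm{Tight}(E_0,\dots,E_0,Y_\delta).
\end{aligned}$$

*Claim. Every $\Delta$-balanced tree derived from a nonterminal has a level $g$ that matches the residue of the nonterminal, and it has the excess listed below.*

| Nonterminal | Excess | Condition |
|---|---|---|
| $E_j$ | $j$ | |
| $H_p$ | $pg$ | |
| $Q_s$ | $0$ | $s$ and $g$ represent a reachable configuration |
| $X_\delta$ | $p_\delta h-6(g+2-h)$ | $h<g$, and $h$ represents a reachable configuration that enables $\delta$ |
| $Y_\delta$ | $p_\delta h-6(g+1-h)$ | as for $X_\delta$, and the excess is at most $0$ |

All these excesses have absolute value at most $120g$. We prove the claim by induction on the derivation. The rules for level $1$ are immediate.

For any other rule, we first show that all fillers have the same level. In a $\Delta$-balanced tree, a child has at least a fraction $1/(\Delta+1)\ge1/\beta$ of its parent's weight. Holes have depth less than $\beta$, so the weights of two fillers differ by a factor of at most $\beta^\beta$. Their levels are congruent modulo $6\beta$. Distinct levels would therefore give a factor of at least $\beta^{6\beta}(1-\varepsilon)/(1+\varepsilon)>\beta^\beta$, which is impossible.

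The excesses for $E_j$, $H_p$, $X_\delta$ and $Y_\delta$ now follow by addition. Let $x$ be the excess of the distinguished filler in a $\mathrm{Tight}$ rule, and let $g$ be its level.

- In the rule for $Y_\delta$, balance at the root gives $a\omega_g+x\le\Delta b\omega_g$, so $x\le0$.
- In the rule for $Q_{s'}$, it gives $a\omega_g\le\Delta(b\omega_g+x)$, so $x\ge0$.

In the second case the filler comes from $Y_\delta$, and hence $x=0$. The new level $g+1$ thus satisfies $6(g+1-h)=p_\delta h$, that is, $g+1=\rho_\delta h$. It represents the successor configuration, which proves the claim.

Conversely, $E_j$ and $H_p$ derive balanced trees at every level. Suppose $Q_s$ derives a balanced tree of level $h$, and a transition $\delta$ from $s$ to $s'$ is enabled. Apply the first rule for $X_\delta$, and repeat the second up to level $\rho_\delta h-2\ge h+1$. The excess is then $0$, so both $\mathrm{Tight}$ roots have ratio exactly $\Delta$. This gives a balanced tree for $Q_{s'}$ of level $\rho_\delta h$.

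Therefore the machine halts if and only if $Q_{\mathrm{halt}}$, with some residue, derives a $\Delta$-balanced tree.

Regular tree languages are effectively MSO-definable, which gives the second statement. For the third, let a depth-first traversal run a deterministic bottom-up automaton for the language, using Boolean fields, and dereference $\mathbf{nil}$ on acceptance. □

## 9 Related Work

We discuss the work closest to our results and the sources of the ideas used.

The lace, the allocation of cells next to the current node, the exit statuses and the loop that enlarges the bounds come from Faella and Parlato [11]. Their reduction allows arbitrary data theories and general data-tree automata [10] as preconditions, and it leaves termination to a CHC solver. We restrict the data operations and the preconditions, and we obtain a decision procedure that includes postconditions. Example 6.2 shows why a search for linear invariants would not give the same guarantee.

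Several classes of unannotated programs were known to be decidable. They include single-pass list programs [1], streaming tree transducers with regular specifications [2], a class of recursive methods on trees with finite data [9], and memory safety of single-pass programs on forests [19]. Bounded treewidth explains a range of such results for automata [16]. None of these works decides whether height balance is preserved.

For balanced trees, Habermehl, Iosif and Vojnar [13] introduce tree automata with size constraints and check Hoare triples using loop invariants provided by the user. Manna, Sipma and Zhang [18] give a decidable theory of red-black trees for verification conditions. Comon-Lundh, Jacquemard and Perrin [6] recognize balanced trees by automata with memory. Arndt et al. [3] verify AVL programs automatically with indexed graph grammars, but their analysis over-approximates and need not terminate. To our knowledge, Theorem 3.4 is the first decidability result that covers loops, keys and balance together without annotations.

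Sessions are a form of Hennie's crossing sequences [14]. Deciding a property by waiting for a system of equations to stabilize goes back at least to Culik and Karhumäki [8]. Hilbert's basis theorem has been used in this way for polynomial programs [21], tree transducers [24] and polynomial automata [4]. Ghosh and Lasota [12] apply equivariant ideals to systems over infinite alphabets. In our setting the symmetry instead permutes subtrees of equal level. The stopping rule of §6 is a form of $k$-induction [25]. The squaring in Theorem 8.1(a) is the standard device from threshold problems for weighted and probabilistic automata.

## 10 Conclusions and Future Work

For knitted programs with affine arithmetic and narrow tests, correctness against our contracts is decidable without annotations. This covers the usual insertion and deletion procedures for AVL and red-black trees. The algorithm is exhaustive testing with an algebraic stopping rule. Undecidability returns with one wide test, with an unbounded lace, or with weight-balanced inputs.

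*Future work.* Our termination argument does not estimate the round in which the algorithm stops, and the summaries are very large. Explicit bounds for programs that only increment and compare heights would be a first step toward an implementation. Another question is which wide comparisons can be allowed. Joining two AVL trees and selecting a key by its rank both use them, so these operations lie outside our class. Theorem 8.1(a) shows that bounding the number of wide comparisons is not enough.
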